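# Maximal Error Exponent and Capacity Region for Multiple-Access Channels with One Readable Input

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a single-letter sphere-packing bound for two-user discrete memoryless (DM) multiple-access channels (MACs) that accounts for atypical codeword pairs as well as atypical noise. It bounds the error exponent at a given weighted sum rate, for maximal error, average error and a scale of criteria between them.

We then consider channels in which the second user's input is a function of the output. For these channels the bound is the exact reliability function under subexponential list decoding, at all rates except possibly one. With unique decoding it is exact for average error above the cutoff rate, even with feedback. Under positivity and nondegeneracy conditions it is also exact for maximal error on an interval below capacity. Finally, we determine the maximal-error capacity region of every such channel in which the first user's letters have distinct output distributions given each letter of the second. This region can be strictly smaller than the average-error region.

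## 1 Introduction

How fast can the error probability decay when two separate encoders share a noisy channel? A two-user DM-MAC is a stochastic matrix $W:\mathcal X\times\mathcal Y\to\mathcal Z$ on finite alphabets, used without memory:

$$W^n(\mathbf z|\mathbf x,\mathbf y)=\prod_{t=1}^n W(z_t|x_t,y_t).$$

Under the average error criterion, its capacity region $\mathcal C$ is the convex closure of the rate pairs satisfying

$$R_X\le I(X\wedge Z|Y),\qquad R_Y\le I(Y\wedge Z|X),\qquad R_X+R_Y\le I(XY\wedge Z) \tag{1}$$

for independent $X$ and $Y$ [1], [2]. Dueck [3] showed that the maximal-error capacity region $\mathcal C_m$ can be smaller. No general single-letter formula for $\mathcal C_m$ is known.

Haroutunian [4] gave a sphere-packing bound for the MAC. Nazari, Pradhan and Anastasopoulos [5] used wringing to bring the independence of the encoders into the bound, and obtained the maximal error exponent bound

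$$\max_{P_{XY}}\ \min_{V:\,(R_X,R_Y)\notin\mathcal C_V(P_{XY})}D(V\|W|P_{XY}). \tag{2}$$

Here $\mathcal C_V(P_{XY})$ is the time-shared version of (1) for the channel $V$, with joint input law $P_{XY}$. Average error was treated later in [6].

The bound (2) fixes one joint type and perturbs only the channel. Separate encoders, however, cannot choose the joint type of their codewords. Random coding bounds pay for this [7], [8], while (2) does not. In particular, (2) is positive throughout the interior of $\mathcal C$, although the maximal error exponent is zero outside $\mathcal C_m$.

We derive a bound in which the joint type is perturbed too. It holds for every DM-MAC. We match it for channels with a *readable* second input, meaning that $W(z|x,y)=0$ unless $y=f(z)$ for some function $f$. Thus user 2 selects which of several arbitrary noisy channels user 1 must use, and the receiver sees the selection. For this class we obtain:

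- the reliability function with subexponential lists, at all weighted sum rates except possibly one;
- the reliability function with unique decoding at high weighted sum rates, under the conditions of Theorem 3;
- the whole region $\mathcal C_m$, provided $W(\cdot|x,y)\ne W(\cdot|x',y)$ for all $y$ and $x\ne x'$.

Exponents are determined as functions of $R_X+\mu R_Y$, for every weight $\mu\ge0$. This is the formulation used for second-order rates in [9], [10]. We do not determine the exponent at every individual rate pair.

The closest earlier result is that of Ahlswede and Cai [11]. They found the maximal-error region of *deterministic* channels with a readable input under *list* decoding. Theorem 4 extends this to noisy channels and to unique decoding. The exponent results appear to be new in the deterministic case as well.

Our converse replaces wringing by a walk through the second codebook, steered by Blackwell's approachability strategy [12]. Changing the tilting parameter only from block to block is an idea of Augustin for single-user channels with feedback; see Nakiboğlu [13]. The direct part adapts the packing and pairwise decoding methods of Csiszár and Körner [14].

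Section 2 fixes the definitions. Section 3 states the converse and the coding bounds, and deduces the exact results from them. The two bounds are proved in the Appendix.

## 2 Preliminaries

Logarithms are natural, $h$ is the binary entropy function, and $|\mathcal X|\ge2$. We write $W_{xy}=W(\cdot|x,y)$ and $|a|^+=\max(a,0)$. The set of sequences of type $P$ is $T_P$. We use the standard estimates on types [15, Ch. 2].

An $(n,M,N,L)$ code has codewords $\mathbf u_1,\dots,\mathbf u_M\in\mathcal X^n$ and $\mathbf v_1,\dots,\mathbf v_N\in\mathcal Y^n$. Its decoder maps each $\mathbf z$ to a list of at most $L$ message pairs. Unique decoding is the case $L=1$. Let $\varepsilon_{ij}$ be the probability that $(i,j)$ is missing from the list when it is sent, and put

$$\varepsilon_0=\max_{i,j}\varepsilon_{ij},\qquad \varepsilon_\theta=\Big(\frac1{MN}\sum_{i,j}\varepsilon_{ij}^{1/\theta}\Big)^{\theta}\quad(0<\theta\le1).$$

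So $\theta=0$ is maximal error and $\theta=1$ is average error. Encoders are deterministic. In a code *with feedback*, the $t$-th letter of each encoder may also depend on $z^{t-1}$. There is no feedback unless stated.

Fix $\mu\ge0$. The reliability function $E^*_\theta(r)$ is the supremum of $\liminf-\frac1n\log\varepsilon_\theta$ over sequences of codes with $L=1$ and

$$\liminf\tfrac1n(\log M+\mu\log N)\ge r.$$

Allowing $\log L=o(n)$ defines $E^{\rm list}_\theta(r)$. For a readable channel, user 2 alone achieves $r=\mu\log|\mathcal Y|$ with no errors, so only larger $r$ are of interest.

Let $P$ and $Q$ be distributions on $\mathcal X$ and $\mathcal Y$. Let $\mathcal V(P,Q)$ be the set of distributions $V$ on $\mathcal X\times\mathcal Y\times\mathcal Z$ that have these marginals and vanish wherever $W$ does. Define

$$D_\theta(V)=D(V_{Z|XY}\|W|V_{XY})+\theta I_V(X\wedge Y),\qquad J(V)=I_V(X\wedge YZ).$$

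Both functions are continuous and convex on the compact convex set $\mathcal V(P,Q)$.

**Definition 1.** With $\min\emptyset=\infty$ and $V$ ranging over $\mathcal V(P,Q)$, let

$$
\begin{aligned}
E^{sp}_\theta(R,P,Q)&=\min\{D_\theta(V):J(V)\le R\},\\
E^{rc}_\theta(R,P,Q)&=\min\{D_\theta(V)+|J(V)-R|^+\},\\
K_\theta(P,Q)&=\min\{J(V):D_\theta(V)=0\}.
\end{aligned}
$$

Further, let

$$E^{sp}_\theta(r)=\sup_{P,Q}E^{sp}_\theta(r-\mu H(Q),P,Q),\qquad C_\theta=\max_{P,Q}\,[K_\theta(P,Q)+\mu H(Q)], \tag{3}$$

and define $E^{rc}_\theta(r)$ in the same way as $E^{sp}_\theta(r)$.

For $\theta>0$, $K_\theta$ is $I(X\wedge Z|Y)$ with independent inputs. In contrast, $K_0$ is the minimum of $I(X\wedge YZ)$ over *all couplings* of $P$ and $Q$, with channel $W$. By compactness, $E^{sp}_\theta(r)>0$ exactly when $r<C_\theta$.

If $(P',Q')$ is close to $(P,Q)$, every coupling of $P,Q$ is close to a coupling of $P',Q'$. Hence $K_\theta$, $E^{rc}_\theta$ and the inner minimum in

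$$F_\theta(\rho)=\max_{P,Q}\ \min_{V\in\mathcal V(P,Q)}\big[D_\theta(V)+\rho J(V)+\rho\mu H(Q)\big]$$

are continuous in $(P,Q)$. The minimax theorem, applied for each $(P,Q)$, gives

$$E^{sp}_\theta(r)=\sup_{\rho\ge0}[F_\theta(\rho)-\rho r],\qquad E^{rc}_\theta(r)=\sup_{0\le\rho\le1}[F_\theta(\rho)-\rho r]. \tag{4}$$

Thus $E^{sp}_\theta$ is convex. It is continuous except possibly at $r_\infty=\inf\{r:E^{sp}_\theta(r)<\infty\}$.

We call $F_\theta(1)$ the cutoff rate. It is at least $\mu\log|\mathcal Y|$. Since $F_\theta(\rho)/\rho$ is nonincreasing and at most $C_\theta$, (4) gives

$$E^{sp}_\theta(r)=E^{rc}_\theta(r)\le|C_\theta-r|^+\qquad\text{for } r\ge F_\theta(1). \tag{5}$$

Finally, we need three measures of separation:

$$\zeta_0=\min_{y,\ x\ne x'}\|W_{xy}-W_{x'y}\|_1,\qquad \zeta=\min_{x,y}\ \mathrm{dist}_1\big(W_{xy},\mathrm{conv}\{W_{x'y}:x'\ne x\}\big),$$

$$\delta(R,P)=\min\{\Pr(X\ne X'):X\sim P,\ X'\sim P,\ I(X\wedge X')\le R\}.$$

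We have $\zeta\le\zeta_0$, with equality for binary $\mathcal X$. Also, $\delta(R,P)>0$ when $R<H(P)$.

## 3 Main result

The exact results rest on the following two theorems, which are proved in the Appendix.

**Theorem 1 (Sphere-packing bound).** *Let $W$ be any DM-MAC, and fix $\theta\in[0,1]$, $\mu\ge0$ and $r$. There is a constant $c$ such that, for all large $n$, every $(n,M,N,L)$ code with*

$$\log M+\mu\log N\ge nr+(1+\mu)\log L+c\,n^{3/4}\log n \tag{6}$$

*satisfies*

$$\varepsilon_\theta\ge\exp\{-nE^{sp}_\theta(r)-c\,n^{3/4}\log n\}. \tag{7}$$

*For $\theta=1$ this also holds for codes with feedback.*

**Theorem 2 (Coding bounds).** *Let the second input of $W$ be readable. Fix $P$, $Q$, $R>0$ and $\theta$, and write $\delta=\delta(R,P)$. For each bound below, there are codes whose rates tend to $(R,H(Q))$ and for which $\liminf-\frac1n\log\varepsilon_\theta$ is at least that bound.*

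*(a) $E^{sp}_\theta(R,P,Q)$, with $L$ polynomial in $n$.*

*(b) $E^{rc}_1(R,P,Q)$, with $L=1$, when $\theta=1$.*

*(c) $\min\{E^{rc}_\theta(R,P,Q),\ \zeta^2\delta^2/8\}$, with $L=1$.*

*(d) $\min\{\frac12E^{rc}_\theta(R,P,Q),\ \zeta_0^2\delta^2/8\}$, with $L=1$.*

Part (b) is a case of the usual constant-composition bound [7], [8].

**Theorem 3 (Reliability function).** *Let the second input of $W$ be readable, and fix $\mu\ge0$.*

*(a) For every $\theta\in[0,1]$ and every $r>\mu\log|\mathcal Y|$ other than $r_\infty$, we have $E^{\rm list}_\theta(r)=E^{sp}_\theta(r)$.*

*(b) For $r>F_1(1)$, we have $E^*_1(r)=E^{sp}_1(r)$. Feedback does not increase this exponent.*

*(c) Suppose that $\zeta>0$ and that $W(z|x,y)>0$ whenever $f(z)=y$. Then for every $\theta\in[0,1]$, including maximal error, there is $r_0<C_\theta$ such that*

$$E^*_\theta(r)=E^{sp}_\theta(r)>0\qquad\text{for } r_0<r<C_\theta .$$

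*Proof.* Apply Theorem 1 at rates slightly below $r$. It shows that $E^*_\theta(r)\le E^{\rm list}_\theta(r)\le E^{sp}_\theta(r)$ at every continuity point of $E^{sp}_\theta$. Parts (a) and (b) then follow from (5) and Theorem 2(a), (b), with $R=r-\mu H(Q)$.

For (c), note first that $C_\theta>\mu\log|\mathcal Y|$. Indeed, for uniform $P$ and $Q$, $K_\theta=0$ would force $W_{xy}$ not to depend on $x$.

Next we show that $F_\theta(1)<C_\theta$. Suppose equality holds. Let $(P,Q)$ attain $F_\theta(1)$, and let $V$ attain $K_\theta(P,Q)$. Then $V$ minimizes $D_\theta+J$, and

$$J(V)=C_\theta-\mu H(Q)>0.$$

Keep $V_{XY}$ fixed and replace the channel by $(1-s)W+sV_{Z|Y}$. By positivity, $D_\theta$ grows by $O(s^2)$. By convexity, $J$ falls by at least $sI_V(X\wedge Z|Y)$. Therefore $I_V(X\wedge Z|Y)=0$.

If $\theta>0$, this contradicts $J(V)>0$. If $\theta=0$, then $\zeta_0>0$ forces $X$ to be a function of $Y$, so $J(V)=H(P)>0$. By positivity, the product coupling has $J<H(P)$. This contradicts the choice of $V$.

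Now fix $r_1\in(F_\theta(1),C_\theta)$ and let $r\in[r_1,C_\theta)$. Choose $(P,Q)$ attaining $E^{rc}_\theta(r)$, which equals $E^{sp}_\theta(r)>0$ by (5). Put $R=r-\mu H(Q)$. Since the exponent is positive, under $P\times Q\times W$ we have

$$I(X\wedge Z|Y)>R\ge r_1-\mu\log|\mathcal Y|>0.$$

Consider the compact set of pairs $(P,Q)$ with $I(X\wedge Z|Y)\ge r_1-\mu\log|\mathcal Y|$. On this set, positivity of $W$ gives $H(X|YZ)\ge\eta$ for some $\eta>0$. Hence $R\le H(P)-\eta$. Fano's inequality now gives $\delta(R,P)\ge\delta_0>0$, with $\delta_0$ independent of $r$.

By (5), $E^{rc}_\theta(r)\le\zeta^2\delta_0^2/8$ once $r$ is close enough to $C_\theta$. Theorem 2(c) completes the proof. □

Let $\mathcal R$ be the set of nonnegative rate pairs dominated by a convex combination of the points $(K_0(P,Q),H(Q))$. Explicitly, $\mathcal R$ is the union, over distributions $P_UP_{X|U}P_{Y|U}$ with $U$ finite, of the sets

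$$R_X\le\min I(\tilde X\wedge\tilde Y\tilde Z|U),\qquad R_Y\le H(Y|U). \tag{8}$$

The minimum is over all $(\tilde X,\tilde Y)$ with $P_{U\tilde X}=P_{UX}$ and $P_{U\tilde Y}=P_{UY}$, and $\tilde Z$ is the output of $W$ for these inputs.

**Theorem 4 (Maximal-error capacity region).**

*(a) Let $W$ be any DM-MAC and let $(R_X,R_Y)\notin\mathcal R$. There is $\gamma>0$ such that every sequence of codes with at least these rates and $\log L=o(n)$ has $\varepsilon_0\ge1-e^{-\gamma n}$ for large $n$.*

*(b) If the second input is readable, $\mathcal R$ is the maximal-error capacity region under subexponential list decoding. If in addition $\zeta_0>0$, then $\mathcal C_m=\mathcal R$.*

*Proof.* (a) The set $\mathcal R$ is compact and convex, so $R_X+\mu R_Y>C_0$ for some $\mu\ge0$. Choose $\tau\in(0,1/2)$ with

$$(1+\mu)\big(h(\tau)+\tau\log|\mathcal Z|\big)<R_X+\mu R_Y-C_0,$$

and put $\gamma=\tau^2/2$. Suppose that every message pair is on the list with probability at least $e^{-\gamma n}$. Replace the list of $\mathbf z$ by the union of the lists of all sequences within Hamming distance $\tau n$. This multiplies $L$ by at most $\exp\{n(h(\tau)+\tau\log|\mathcal Z|)\}$.

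We use Marton's inequality [16]. If a set has probability at least $e^{-\gamma n}$ under a product measure and $\tau\ge\sqrt{\gamma/2}$, then its $\tau n$-neighbourhood has probability at least $1-\exp\{-2n(\tau-\sqrt{\gamma/2})^2\}$. So the new code has $\varepsilon_0\le e^{-n\tau^2/2}$. For large $n$ this contradicts Theorem 1 at $r=C_0$, where $E^{sp}_0(r)=0$.

(b) Let $0<R<K_0(P,Q)$. Then $E^{sp}_0(R,P,Q)$ and $E^{rc}_0(R,P,Q)$ are positive. So is $\delta(R,P)$, because $K_0(P,Q)\le H(P)$. By Theorem 2(a), the pair $(R,H(Q))$ is achievable with lists. By Theorem 2(d), it is achievable with unique decoding when $\zeta_0>0$. The pair $(0,H(Q))$ is trivially achievable. Time sharing and closure give all of $\mathcal R$. □

**Example.** User 1 sends two bits $(s,b)$ and user 2 sends one bit $y$. The receiver sees $s$, $y$ and a noisy copy $b'$ of $b$. The crossover probability is $p_0$ if $s=y$ and $p_1$ otherwise, where $0\le p_1<p_0\le\frac12$. With $d$ the binary divergence, put

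$$g_k(\rho)=\min_v\,[d(v\|p_k)+\rho(\log2-h(v))],\qquad c_k=\log2-h(p_k),\qquad\beta=c_1-c_0 .$$

Let $\sigma=\Pr(s=1)$ and $\tau=\Pr(y=1)$. We claim that the minimum of $D_0+\rho J$ is at most

$$\rho h(\sigma)+g_0(\rho)+\big(g_1(\rho)-g_0(\rho)\big)|\sigma-\tau|,$$

with equality when $b$ is uniform and independent of $s$.

For the upper bound, couple $y$ with $s$ alone so that $\Pr(s\ne y)=|\sigma-\tau|$, and use binary symmetric test channels. For equality, let $v_{sy}=\Pr(b\ne b'|s,y)$. Data processing gives $D_0\ge\mathbb E\,d(v_{sy}\|p_{s\oplus y})$, and Fano's inequality gives $J\ge h(\sigma)+\log2-\mathbb E\,h(v_{sy})$. Also $\Pr(s\ne y)\ge|\sigma-\tau|$ for every coupling.

Maximizing over $\sigma$ and $\tau$ gives, for the sum rate ($\mu=1$),

$$F_0(\rho)=g_0(\rho)+2\rho\log\Big(2\cosh\frac{g_1(\rho)-g_0(\rho)}{2\rho}\Big).$$

The same argument with $D_0=0$ shows that $\mathcal R$ is the union over $0\le\tau\le\frac12$ of

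$$R_X\le c_0+\log(1+e^\beta)-\beta\tau,\qquad R_Y\le h(\tau).$$

For $p_0<\frac12$ this is exactly $\mathcal C_m$. For $(p_0,p_1)=(\frac12,0)$ it is Dueck's outer bound [3].

The largest sum rate in $\mathcal R$ is $c_0+2\log(2\cosh\frac\beta2)$. Uniform inputs achieve the larger value $c_0+2\log2+\frac\beta2$ under average error. Both $C_0$ and the average-error sum capacity are continuous in $W$. Hence, for every channel near this one, readable or not, there are rate pairs at which (2) is positive while the maximal error probability tends to one.

## 4 Appendix

### 4.1 Proof of Theorem 1

For each message of user 1, we generate a codeword of user 2 and an output sequence, letter by letter. Along the way we control two log-likelihood ratios. One measures how unlikely the path is. The other measures how much it reveals about the message.

Write $E=E^{sp}_\theta(r)$. We may assume that $E<\infty$. Implied constants may depend on $W$, $\theta$, $\mu$ and $r$.

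**Lemma 1.** *Let $n\ge2$, let $Q$ be a distribution on $\mathcal Y$, and let $a\in[0,1]$. There exist*

- *a distribution $G$ on $\mathcal Y\times\mathcal Z$ with all entries at least $1/(n|\mathcal Y||\mathcal Z|)$, and*
- *for each $x$, a distribution $V_x$ supported on $\{(y,z):Q(y)W(z|x,y)>0\}$,*

*such that the functions*

$$\xi_1=\log\frac{V_x(z|y)}{W(z|x,y)}+\theta\log\frac{V_x(y)}{Q(y)}-E,\qquad \xi_2=\log\frac{V_x(y,z)}{G(y,z)\,Q(y)^\mu}-r$$

*satisfy $\mathbb E_{V_x}[a\xi_1+(1-a)\xi_2]\le2/n$ for every $x$.*

*Proof.* Average the expectation over $x\sim P$. The result is linear in $P$. It is continuous and jointly convex in $(G,(V_x)_x)$, which ranges over a compact convex set. By the minimax theorem, it suffices to meet the bound on average for each fixed $P$.

By (3), some $V\in\mathcal V(P,Q)$ has $D_\theta(V)\le E$ and $J(V)+\mu H(Q)\le r$. Take $V_x=V_{YZ|X=x}$, with any admissible choice if $P(x)=0$. Let $G$ be the mixture of $V_{YZ}$ and the uniform distribution, with weights $1-1/n$ and $1/n$.

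The average of $\xi_1$ is then $D_\theta(V)-E\le0$. The average of $\xi_2$ is at most $J(V)+\mu H(Q)-r-\log(1-1/n)\le2/n$. □

Fix one such solution for each $(Q,a)$. Suppose that the positive entries of $Q$ are at least $n^{-2}$. Since $t\log^2t$ is bounded on $[0,1]$, the vector $\xi=(\xi_1,\xi_2)$ satisfies

$$\mathbb E_{V_x}\|\xi\|_2^2\le\sigma^2,\qquad\text{where }\sigma=O(\log n)\text{ and }\sigma\ge1. \tag{9}$$

We allow feedback until the last step of the proof. A message $j$ of user 2 is *consistent* with a history $(y^t,z^t)$ if its encoder sends $y^t$ when the outputs are $z^t$.

Let $\hat Q_t$ be the distribution of the next letter of user 2 when $j$ is uniform over the messages consistent with $(y^{t-1},z^{t-1})$. If there are none, take $\hat Q_t$ uniform. Let $Q_t$ be $\hat Q_t$ conditioned on the letters of probability at least $n^{-2}$.

Let $m=m(\mathbf y,\mathbf z)$ be the number of messages consistent with the full history. When $m>0$, the product $\prod_t\hat Q_t(y_t)$ telescopes to $m/N$. Thus, for large $n$,

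$$\prod_tQ_t(y_t)\le\big(1-|\mathcal Y|n^{-2}\big)^{-n}\,\frac mN\le\frac{2m}N. \tag{10}$$

Put $k=\lceil\sqrt n\rceil$, and split the time axis into at most $k$ blocks of length at most $k$. Each block will use one value $a\in\{0,1/k,\dots,1\}$. The number of possible sequences $\mathbf a$ of these values is at most

$$A=(k+1)^k=\exp\{O(\sqrt n\log n)\}.$$

Fix a message $i$ of user 1. At time $t$, draw $(y_t,z_t)$ from the distribution $V_{x_t}$ that Lemma 1 assigns to $(Q_t,a)$. Here $x_t$ is the current letter of encoder 1. The support condition ensures that some message of user 2 always remains consistent.

Let $S$ be the running sum of the vectors $\xi$, and let $S^+$ be its coordinatewise positive part. At the start of each block, write $S^+=\|S^+\|_1(a^*,1-a^*)$, taking $a^*=0$ if $S^+=0$. Use the smallest grid value $a\ge a^*$ throughout that block. This defines a distribution $V^{(i)}$ of $(\mathbf y,\mathbf z)$.

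**Lemma 2.** *There is $\Delta=O(n^{3/4}\log n)$ with the following property. For every $i$, the set $\mathcal G_i$ of paths on which both coordinates of the final sum are at most $\Delta$ has $V^{(i)}(\mathcal G_i)\ge3/4$.*

*Proof.* Let $S$ be the sum before a block, and let $B$ be the sum over that block. By Lemma 1, (9) and $|a-a^*|\le1/k$,

$$\mathbb E[\langle S^+,B\rangle\mid\text{past}]\le\|S^+\|_1\big(2k/n+\sqrt2\,\sigma\big).$$

By (9), we also have $\mathbb E\|S^+\|_1\le\sqrt2\,n\sigma$ and $\mathbb E\|B\|_2^2\le k^2\sigma^2$.

The vector $S-S^+$ lies in the negative orthant, and $\|(S+B)^+\|_2$ is the distance from $S+B$ to that orthant. Therefore

$$\|(S+B)^+\|_2^2\le\|S^++B\|_2^2=\|S^+\|_2^2+2\langle S^+,B\rangle+\|B\|_2^2.$$

Each block thus increases $\mathbb E\|S^+\|_2^2$ by $O(n\sigma^2)$. The final value is $O(n^{3/2}\log^2n)$, and Markov's inequality finishes the proof. □

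We first show that the decoder often fails under the distributions $V^{(i)}$. For a fixed sequence $\mathbf a$, let $G_{\mathbf a}(\mathbf y,\mathbf z)$ be the product of the factors $G(y_t,z_t)$ assigned to the pairs $(Q_t,a)$. This is a probability distribution, and it does not depend on $i$. On $\mathcal G_i$, the bound on the second coordinate and (10) give

$$V^{(i)}(\mathbf y,\mathbf z)\le e^{nr+\Delta}\Big(\frac{2m}N\Big)^{\mu}\sum_{\mathbf a}G_{\mathbf a}(\mathbf y,\mathbf z). \tag{11}$$

Let $s_i(\mathbf y,\mathbf z)$ be the fraction of the $m$ consistent messages $j$ for which $(i,j)$ is on the list of $\mathbf z$. Then $\sum_is_i\le L/m$. We bound

$$\frac1M\sum_i\sum_{\mathcal G_i}V^{(i)}s_i$$

by splitting the paths into two groups. Paths with $m>8L$ have $s_i\le1/8$, so they contribute at most $1/8$. By (11), paths with $m\le8L$ contribute at most

$$\frac{A\,L\,(16L)^\mu\,e^{nr+\Delta}}{MN^\mu}.$$

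By (6), this is at most $1/8$ when $c$ is large enough. Lemma 2 now yields

$$\frac1M\sum_i\sum_{\mathcal G_i}V^{(i)}(1-s_i)\ge\frac12. \tag{12}$$

It remains to return to the true channel. Let $U_{i,\mathbf a}=\prod_tV_{x_t}(y_t)$, where the factors are those selected by $\mathbf a$. On $\mathcal G_i$, the bound on the first coordinate and (10) give, for the sequence $\mathbf a$ actually used,

$$V^{(i)}(\mathbf y,\mathbf z)\le2e^{nE+\Delta}\,U_{i,\mathbf a}^{\,1-\theta}\Big(\frac mN\Big)^{\theta}\prod_tW(z_t|x_t,y_t). \tag{13}$$

Suppose $\theta=1$. Then $(m/N)\prod_tW(z_t|x_t,y_t)$ is the true law of $(\mathbf y,\mathbf z)$ given $i$. Given $i$ and this path, $j$ is uniform over the consistent messages. Hence (12) and (13) give $\frac12\le2e^{nE+\Delta}\varepsilon_1$, with or without feedback.

Suppose instead that $\theta<1$ and there is no feedback. Then $m$ depends only on $\mathbf y$. For each fixed $\mathbf a$, $U_{i,\mathbf a}$ is a distribution on the codewords of user 2. Let $\bar\varepsilon_i(\mathbf y)$ be the mean of $\varepsilon_{ij}$ over those $j$ with $\mathbf v_j=\mathbf y$. Insert (13) into (12), sum over all $\mathbf a$, and then sum over $\mathbf z$:

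$$\frac12\le2e^{nE+\Delta}\sum_{\mathbf a}\frac1M\sum_{i,\mathbf y}U_{i,\mathbf a}(\mathbf y)^{1-\theta}\Big(\frac{m(\mathbf y)}N\Big)^\theta\bar\varepsilon_i(\mathbf y)\le2Ae^{nE+\Delta}\varepsilon_\theta .$$

The last step is immediate for $\theta=0$. For $\theta>0$ it follows from Hölder's inequality and the convexity of $t\mapsto t^{1/\theta}$. This proves (7). □

### 4.2 Proof of Theorem 2

Choose types $P_n\to P$ and $Q_n\to Q$. User 2 uses every sequence of $T_{Q_n}$, and the receiver recovers $\mathbf y$ from $\mathbf z$ without error. Below, $\lesssim$ denotes an inequality up to a factor polynomial in $n$.

Fix $\mathbf x\in T_{P_n}$. The fraction of $\mathbf y\in T_{Q_n}$ having joint type $\pi$ with $\mathbf x$ is $\lesssim e^{-nI_\pi(X\wedge Y)}$. So if every codeword pair of joint type $\pi$ has error probability at most $\alpha_\pi$, then

$$\varepsilon_\theta\lesssim\max_\pi e^{-n\theta I_\pi(X\wedge Y)}\alpha_\pi. \tag{14}$$

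The quantities $E^{sp}_\theta(R,P,Q)$, $E^{rc}_\theta(R,P,Q)$ and $\delta(R,P)$ are lower semicontinuous in $(P,Q)$, by compactness. It therefore suffices to prove the bounds with $P_n,Q_n$ in place of $P,Q$.

**Lemma 3.** *For large $n$ there are $M=e^{nR-O(\log n)}$ codewords in $T_{P_n}$ with the following properties.*

*(i) Let $\mathbf w$ lie in $(\mathcal X\times\mathcal Y)^n$ or $(\mathcal Y\times\mathcal Z)^n$. For each joint type, with mutual information $I$, at most $n^2e^{n|R-I|^+}$ codewords have that joint type with $\mathbf w$.*

*(ii) Any two codewords with different indices have empirical mutual information at most $R$.*

*Proof.* Draw $\lfloor\frac14e^{nR}(n+1)^{-|\mathcal X|^2-|\mathcal X|}\rfloor$ codewords independently and uniformly from $T_{P_n}$. Each has a prescribed joint type with a fixed sequence with probability at most $(n+1)^{|\mathcal X|}e^{-nI}$.

The count in (i) is therefore binomial, with mean at most $e^{n|R-I|^+}$. By the Chernoff bound, it exceeds its limit with probability at most $e^{2-n^2}$. There are only exponentially many constraints, so (i) holds with probability tending to one.

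Each codeword violates (ii) with probability at most $1/4$. With probability at least $1/2$, at most half of them do. Delete those codewords. □

*Part (a).* Use the code of Lemma 3. List all codewords whose empirical mutual information with $(\mathbf y,\mathbf z)$ is at least $R$. By (i), the list has polynomial size.

An error requires the joint type $V$ of $(\mathbf x,\mathbf y,\mathbf z)$ to satisfy $J(V)<R$. Given $(\mathbf x,\mathbf y)$, each such type has probability at most $\exp\{-nD(V_{Z|XY}\|W|V_{XY})\}$. Now apply (14).

*Part (b).* Draw $\lceil e^{nR}\rceil$ codewords independently and uniformly from $T_{P_n}$. Decode by maximizing the empirical mutual information with $(\mathbf y,\mathbf z)$.

The transmitted triple has type $V$ with probability $\lesssim e^{-nD_1(V)}$. Given this, some other codeword does at least as well with probability $\lesssim e^{-n|J(V)-R|^+}$. Summing over $V$ proves the bound for the ensemble, and hence for some code.

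*Parts (c) and (d).* Use the code of Lemma 3. For two codewords $\mathbf x,\mathbf x'$ with different indices, let $(X,X',Y,Z)$ have the joint type $T$ of $(\mathbf x,\mathbf x',\mathbf y,\mathbf z)$. Let $V$ and $V'$ be the laws of $(X,Y,Z)$ and $(X',Y,Z)$. Define

$$
\begin{aligned}
\kappa&=D_\theta(V)+\min\{I(X'\wedge Z|XY),\ |J(V')-R|^+\},\\
\kappa'&=D_\theta(V')+\min\{I(X\wedge Z|X'Y),\ |J(V)-R|^+\}.
\end{aligned}\tag{15}
$$

The decoder chooses $\mathbf x$ if $\kappa<\kappa'$ against every other codeword $\mathbf x'$. At most one codeword can have this property.

Suppose $(\mathbf x,\mathbf y)$ is sent, and write $D=D(V_{Z|XY}\|W|V_{XY})$. The probability that some $\mathbf x'$ realizes the type $T$ is at most $e^{-nD}$. By (i) and the union bound, it is also at most

$$n^2\exp\{n|R-I(X'\wedge XY)|^+-nD-nI(X'\wedge Z|XY)\}.$$

The chain rule gives

$$\Big|\,I(X'\wedge Z|XY)-|R-I(X'\wedge XY)|^+\Big|^+=\min\{I(X'\wedge Z|XY),\ |I(X'\wedge XYZ)-R|^+\},$$

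and $I(X'\wedge XYZ)\ge J(V')$. Combining these facts with (14), we obtain

$$\varepsilon_\theta\lesssim\max_T e^{-n\kappa}.$$

The maximum is over types with $\kappa'\le\kappa<\infty$ and, by (ii), $\Pr(X\ne X')\ge\delta$. We bound $\kappa$ from below in three cases, abbreviating $E^{rc}_\theta(R,P_n,Q_n)$ to $E^{rc}$.

*Case 1: both minima in (15) are attained by their second terms.* Regrouping the terms,

$$2\kappa\ge\kappa+\kappa'=\big[D_\theta(V)+|J(V)-R|^+\big]+\big[D_\theta(V')+|J(V')-R|^+\big]\ge2E^{rc}.$$

*Case 2: both minima are attained by their first terms.* Then the conditional divergences of $T_{Z|XX'Y}$ from $W_{XY}$ and from $W_{X'Y}$ are each at most $\kappa$. By the inequalities of Pinsker and Jensen,

$$\zeta_0\delta\le\mathbb E\|W_{XY}-W_{X'Y}\|_1\le2\sqrt{2\kappa}.$$

Thus $\kappa\ge\zeta_0^2\delta^2/8\ge\zeta^2\delta^2/8$.

*Case 3: one minimum of each kind.* We use only that $\kappa$ and $\kappa'$ are both at most $\kappa_{\max}=\max(\kappa,\kappa')$, which equals $\kappa$. The argument is therefore symmetric, and we may suppose that the first line of (15) uses its second term. Then

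$$2\kappa_{\max}\ge D_\theta(V')+|J(V')-R|^+\ge E^{rc}.$$

Moreover, the conditional divergence of $T_{Z|XY}$ from $W_{XY}$ is at most $\kappa_{\max}$. So is that of $T_{Z|XX'Y}$ from $W_{X'Y}$. For each $(x,y)$ of positive probability, the definition of $\zeta$ and the triangle inequality give

$$
\begin{aligned}
\zeta\Pr(X'\ne x|x,y)&\le\Big\|W_{xy}-\sum_{x'}T(x'|x,y)W_{x'y}\Big\|_1\\
&\le\|W_{xy}-T_{Z|xy}\|_1+\sum_{x'}T(x'|x,y)\,\|T_{Z|xx'y}-W_{x'y}\|_1 .
\end{aligned}
$$

Averaging and applying Pinsker's inequality yields $\zeta\delta\le2\sqrt{2\kappa_{\max}}$. In this case, then, $\kappa$ is at least both $E^{rc}/2$ and $\zeta^2\delta^2/8$.

The three cases together prove (c) and (d). □
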